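\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the global convergence of an inexact quasi-Newton conditional gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Gon\c calves and Oliveira that their inexact quasi-Newton conditional gradient method drives the residual of a constrained nonlinear system to zero. The proof asks only whether the steplengths are summable, and one estimate settles each case. It needs neither a Lipschitz Jacobian nor a bound on the quasi-Newton matrices. It also relaxes the restriction $\delta<1-3\alpha$ on the forcing term to $\delta<1-\alpha$, where $\alpha$ is the linesearch parameter. An example shows that the latter restriction is sharp.
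\end{abstract}

\section{Introduction}\label{sec:int}

Let $C$ be a nonempty compact convex subset of an open set $\Omega\subset\mathbb{R}^n$, and let $F:\Omega\to\mathbb{R}^n$ be continuously differentiable. We are concerned with the constrained system
\begin{equation}\label{eq:p}
F(x)=0,\qquad x\in C.
\end{equation}
A Newton step for \eqref{eq:p} may leave $C$. The locally convergent methods of \cite{GM,GO17} restore feasibility by a conditional gradient (CondG) procedure. Gon\c calves and Oliveira \cite{GO} globalized this scheme with the linesearch of Morini, Porcelli and Toint \cite{MPT} (see also \cite{MMP}), which descends from that of Li and Fukushima \cite{LF}. In this linesearch, a trial step $p$ with steplength $\lambda\in(0,1]$ is acceptable at $x_k$ if
\begin{equation}\label{desc1}
\|F(x_k+p)\|\le(1-\alpha(1+\lambda))\|F(x_k)\|
\end{equation}
or
\begin{equation}\label{desc2}
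\|F(x_k+p)\|\le(1+\eta_k-\alpha\lambda)\|F(x_k)\|,
\end{equation}
where $\alpha\in(0,1)$ and
\begin{equation}\label{eq:eta}
\eta_k>0,\qquad \sum_{k=0}^\infty\eta_k\le\eta<\infty.
\end{equation}
The resulting algorithm is called the GIQN-CondG method.

The main result on this method, \cite[Theorem~5]{GO}, states that $F(x_k)\to0$ if the search directions are eventually inexact Newton directions with forcing term $\delta<1-3\alpha$. It assumes a Lipschitz Jacobian, together with bounds on the inverse quasi-Newton matrices and on the errors in the linear systems. Its proof passes through three lemmas and a preliminary convergence theorem, \cite[Theorem~4]{GO}, which in turn draw on \cite{GM,MMP,MPT}. The goal of that argument is to show that the stronger test \eqref{desc1} is eventually satisfied.

Our aim is to prove the main result directly, with none of these preliminaries. If the steplengths have infinite sum, multiplying the inequalities \eqref{desc2} gives $F(x_k)\to0$. If they have finite sum, they tend to zero, and the last rejected trial step of each iteration bounds $\|F(x_k)\|$ by a null sequence. We also give a brief independent proof of \cite[Theorem~4]{GO}, so that all the convergence theorems of \cite{GO} are recovered.

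The ingredients are classical. Examining the last rejected step is the usual way to analyze an Armijo rule \cite{Armijo}. Eisenstat and Walker \cite{EW} used a divergent series of relative reductions to conclude that $F(x_k)\to0$. The closest earlier work outside the line above is that of Birgin, Kreji\'c and Mart\'inez \cite{BKM}, who treat unconstrained inexact quasi-Newton methods with a nonmonotone linesearch. A later analysis of this type, for residual methods, is \cite[Lemmas~3.1--3.3]{BM}. It shows that the residuals or the steplengths vanish along a subsequence, passes to limit points of the iterates and directions, and then returns to the whole sequence. Here, splitting on the \emph{sum} of the steplengths and using the compactness of $C$ gives the conclusion for the whole sequence in both cases. We need no subsequence, no limit point, no lower bound on the steplengths and no prior knowledge that $\{\|F(x_k)\|\}$ converges.

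Section~\ref{sec:alg} recalls the method and proves its convergence. Section~\ref{sec:ex} shows by an example that our bound on the forcing term cannot be improved.
\\[2mm]
\noindent{\bf Notation:} We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\|\cdot\|$ for the corresponding vector and operator norms, $F'$ for the Jacobian of $F$, and $D$ for the diameter of $C$. Results of \cite{GO} are numbered as in the arXiv version of June 2018.

\section{The method and its global convergence}\label{sec:alg}

This section first restates the algorithm of \cite{GO} and then analyzes it. No result from the papers cited above is used in the proofs.

\subsection{The GIQN-CondG method}

The method is as follows.

\medskip\hrule\smallskip
\noindent{\bf GIQN-CondG method}
\smallskip\hrule
\begin{description}
\item[(S.0)] Choose $x_0\in C$, $\alpha,\sigma\in(0,1)$, $\{\eta_k\}$ as in \eqref{eq:eta} and $\{\theta_k\}\subset[0,\infty)$. Put $k=0$.
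\item[(S.1)] Stop if $F(x_k)=0$.
\item[(S.2)] With an invertible matrix $M_k$ approximating $F'(x_k)$ and an error $r_k\in\mathbb{R}^n$, let
\[
M_ks_k=-F(x_k)+r_k,\qquad y_k=x_k+s_k.
\]
\item[(S.3)] Put $\tilde s_k=s_k$ if $y_k\in C$, and $\tilde s_k=\mathrm{CondG}(y_k,x_k,\theta_k\|s_k\|^2)-x_k$ otherwise.
\item[(S.4)] Put $s_+=\tilde s_k$. Put $s_-=-\tilde s_k$ if $\tilde s_k\ne0$, and $s_-=-s_k$ otherwise. For $\lambda=1,\sigma,\sigma^2,\dots$, run the following tests in order, and leave this step at the first success:
\begin{itemize}
\item[(a)] $p=\lambda s_+$ satisfies \eqref{desc1};
\item[(b)] $p=\lambda s_-$ satisfies \eqref{desc1} and $x_k+p\in C$;
\item[(c)] $p=\lambda s_+$ satisfies \eqref{desc2} and $s_+\ne0$;
\item[(d)] $p=\lambda s_-$ satisfies \eqref{desc2} and $x_k+p\in C$.
\end{itemize}
\item[(S.5)] Put $\lambda_k=\lambda$, $p_k=p$ and $x_{k+1}=x_k+p_k$. Increase $k$ by one and return to (S.1).
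\end{description}
\hrule\medskip

The procedure in (S.3) applies the Frank--Wolfe method \cite{FW} to the minimization of $\|z-y\|^2/2$ over $z\in C$.

\medskip\hrule\smallskip
\noindent{\bf CondG procedure} $z=\mathrm{CondG}(y,x,\varepsilon)$
\smallskip\hrule
\begin{description}
\item[P0.] Put $z_1=x$ and $j=1$.
\item[P1.] Find a minimizer $u_j$ of $\langle z_j-y,u-z_j\rangle$ over $u\in C$, and let $g_j$ be the minimum value.
\item[P2.] If $g_j\ge-\varepsilon$, return $z=z_j$. Otherwise put
\[
\gamma_j=\min\left\{1,\frac{-g_j}{\|u_j-z_j\|^2}\right\},\qquad z_{j+1}=z_j+\gamma_j(u_j-z_j),
\]
increase $j$ by one and go back to P1.
\end{description}
\hrule\medskip

As in \cite{GO}, the convergence statements concern runs that generate an infinite sequence $\{x_k\}$. We fix such a run and write $f_k=\|F(x_k)\|$, so that $f_k>0$ for all $k$.

\begin{remark}
Two facts can be read off the algorithm. i) CondG forms only convex combinations of points of $C$, and steps along $s_-$ are checked for feasibility. By convexity and induction, $x_k\in C$ and $x_k+\tilde s_k\in C$ for all $k$. In particular, $\|\tilde s_k\|\le D$. ii) Since \eqref{desc1} implies \eqref{desc2}, every iteration satisfies
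\begin{equation}\label{eq:acc}
f_{k+1}\le(1+\eta_k-\alpha\lambda_k)f_k.
\end{equation}
\end{remark}

\subsection{Convergence analysis}

We begin with \cite[Theorem~4]{GO}, whose analogues for projection methods are in \cite{MMP,MPT}. It is not needed for the main result, Theorem~\ref{th:main}, which may be read first. Its last item uses the following hypothesis of \cite{GO}, but not the further hypothesis made there that $\{\theta_k\}$ is bounded.

\begin{assumption}\label{as:1}
There are $c_1>0$ and $c_2\ge0$ such that $\|M_k^{-1}\|\le c_1$ and $\|r_k\|\le c_2f_k$ for all $k$.
\end{assumption}

\begin{theorem}\label{th:basic}
Every infinite run of the GIQN-CondG method has the following properties.
\begin{itemize}
\item[i)] The sequence $\{f_k\}$ has a finite limit $\ell$.
\item[ii)] The series $\sum_k\lambda_kf_k$ converges. In particular, $\lambda_kf_k\to0$.
\item[iii)] If infinitely many accepted steps satisfy \eqref{desc1}, then $\ell=0$. If $f_k\le f_{k+1}$ for all large $k$, then $\ell>0$ and $\lambda_k\to0$.
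\item[iv)] Under Assumption~\ref{as:1}, the sequence $\{x_k\}$ converges.
\end{itemize}
\end{theorem}

\begin{proof}
We absorb the $\eta_k$ into weights, a standard device (cf.\ \cite{RS}). The numbers $w_k=\prod_{j\ge k}(1+\eta_j)$ decrease to $1$, and multiplying \eqref{eq:acc} by $w_{k+1}\ge1$ gives
\[
\alpha\lambda_kf_k\le w_kf_k-w_{k+1}f_{k+1}.
\]
Thus the positive sequence $\{w_kf_k\}$ decreases, which proves (i). The right-hand side telescopes, which proves (ii). In the first case of (iii), passing to the limit in \eqref{desc1} gives $\ell\le(1-\alpha)\ell$, so $\ell=0$. In the second, $\ell\ge f_k>0$ for large $k$, so (ii) gives $\lambda_k\to0$.

For (iv), note that CondG never moves away from $y$. Indeed, $\gamma_j\|u_j-z_j\|^2\le-g_j$ in P2, whence
\[
\|z_{j+1}-y\|^2-\|z_j-y\|^2=2\gamma_jg_j+\gamma_j^2\|u_j-z_j\|^2\le\gamma_jg_j\le0.
\]
So $\|\tilde s_k-s_k\|\le\|x_k-y_k\|=\|s_k\|$ in both cases of (S.3). By (S.2) and Assumption~\ref{as:1},
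\begin{equation}\label{eq:s}
\|\tilde s_k\|\le2\|s_k\|\le2c_1(1+c_2)f_k.
\end{equation}
As $p_k$ is $\pm\lambda_k\tilde s_k$ or $-\lambda_ks_k$, item (ii) yields $\sum_k\|p_k\|<\infty$, and $\{x_k\}$ converges.
\end{proof}

The main result uses one fact from calculus. Let
\[
\omega(r)=\sup\{\|F'(x)-F'(y)\|:\ x,y\in C,\ \|x-y\|\le r\}.
\]
Since $F'$ is uniformly continuous on the compact set $C$, the nondecreasing function $\omega$ tends to $0$ as $r\downarrow0$. Since $C$ is convex, the mean value inequality gives
\begin{equation}\label{eq:mv}
\|F(x+h)-F(x)-F'(x)h\|\le\|h\|\,\omega(\|h\|)\qquad\text{whenever }x,\,x+h\in C.
\end{equation}

\begin{theorem}\label{th:main}
Let $\{x_k\}$ be generated by the GIQN-CondG method, and let $0\le\delta<1-\alpha$. If
\begin{equation}\label{eq:in}
\|F'(x_k)\tilde s_k+F(x_k)\|\le\delta\|F(x_k)\|
\end{equation}
for all large $k$, then $\lim_{k\to\infty}\|F(x_k)\|=0$.
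\end{theorem}

\begin{proof}
If $\sum_k\lambda_k=\infty$, then \eqref{eq:acc} and the inequality $1+u\le e^u$ give
\[
f_k\le f_0\exp\Big(\eta-\alpha\sum_{j<k}\lambda_j\Big)\to0.
\]

Otherwise $t_k:=\lambda_k/\sigma\to0$. For large $k$ we then have $\lambda_k<1$, and also $\tilde s_k\ne0$ by \eqref{eq:in}, since $\delta<1$. So test (c) was run with $\lambda=t_k$ and failed because \eqref{desc2} was violated. Using this, then \eqref{eq:mv}, and then \eqref{eq:in}, we get
\begin{align*}
(1-\alpha t_k)f_k&<\|F(x_k+t_k\tilde s_k)\|\\
&\le\big\|(1-t_k)F(x_k)+t_k\big(F(x_k)+F'(x_k)\tilde s_k\big)\big\|+t_kD\,\omega(t_kD)\\
&\le(1-t_k+\delta t_k)f_k+t_kD\,\omega(t_kD).
\end{align*}
Rearranging and dividing by $t_k$ gives $(1-\alpha-\delta)f_k<D\,\omega(t_kD)\to0$.
\end{proof}

\begin{remark}
i) Theorem~\ref{th:main} contains \cite[Theorem~5]{GO}, which reaches the same conclusion under the additional hypotheses that Assumption~\ref{as:1} holds, $F'$ is Lipschitz on $C$, and $\delta<1-3\alpha$.

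ii) It is enough that \eqref{eq:in} hold for infinitely many $k$, in the spirit of \cite{BKM}. The same proof gives $f_k\to0$ along these indices, and Theorem~\ref{th:basic}(i) extends this to the whole sequence.

iii) The proof in \cite{GO} also asserts that \eqref{desc1} holds for all large $k$. The computation there gives \eqref{desc1} provided that $\lambda_k\ge2\alpha/(1-\alpha-\delta)$, so smaller accepted steplengths remain to be excluded. The assertion follows from Theorem~\ref{th:main}. Indeed, suppose in addition that Assumption~\ref{as:1} holds and $\delta<1-2\alpha$. By \eqref{eq:s}, $\|\tilde s_k\|=O(f_k)\to0$. Hence \eqref{eq:mv} and \eqref{eq:in} give
\[
\|F(x_k+\tilde s_k)\|\le(\delta+o(1))f_k\le(1-2\alpha)f_k
\]
for large $k$, and test (a) succeeds with $\lambda=1$.
\end{remark}

The deduction of \cite[Corollary~6]{GO} now goes through under weaker hypotheses.

\begin{corollary}
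Let $\rho,\upsilon,c_2\ge0$ satisfy $\upsilon+\rho c_2<1-\alpha$. Suppose that, for all large $k$,
\[
\tilde s_k=s_k,\quad\|r_k\|\le c_2f_k,\quad\|F'(x_k)M_k^{-1}\|\le\rho,\quad\|I-F'(x_k)M_k^{-1}\|\le\upsilon.
\]
Then $\lim_{k\to\infty}\|F(x_k)\|=0$.
\end{corollary}

\begin{proof}
By (S.2),
\[
F'(x_k)s_k+F(x_k)=(I-F'(x_k)M_k^{-1})F(x_k)+F'(x_k)M_k^{-1}r_k.
\]
Hence Theorem~\ref{th:main} applies with $\delta=\upsilon+\rho c_2$.
\end{proof}

\section{A sharpness example}\label{sec:ex}

This section computes one run of the method in closed form. It shows that, for any $\alpha,\sigma\in(0,1)$, Theorem~\ref{th:main} fails at $\delta=1-\alpha$, even if \eqref{eq:p} has a solution, $F'$ is Lipschitz and Assumption~\ref{as:1} holds.

Take $\Omega=\mathbb{R}$, $F(x)=x^2$, $C=[0,1]$, $x_0=1$, any $\{\theta_k\}$, and
\[
M_k=2x_k,\qquad r_k=(1-\alpha)x_k^2,\qquad\eta_k=\alpha^2\sigma^{2k}/4.
\]
If $x_k\in(0,1]$, then $s_k=-\alpha x_k/2$ and $y_k\in C$. Thus $\tilde s_k=s_k$, and \eqref{eq:in} holds with equality for $\delta=1-\alpha$. For $\lambda\in(0,1]$,
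\[
\frac{F(x_k+\lambda s_-)}{F(x_k)}>\frac{F(x_k+\lambda s_+)}{F(x_k)}=1-\alpha\lambda+\frac{\alpha^2\lambda^2}{4}.
\]
Therefore tests (a) and (b) always fail, tests (c) and (d) fail for $\lambda>\sigma^k$, and test (c) succeeds for $\lambda=\sigma^k$. By induction and the inequality $1-u\ge e^{-2u}$ on $[0,1/2]$,
\[
x_k=\prod_{j<k}\Big(1-\frac{\alpha\sigma^j}{2}\Big)\ge e^{-\alpha/(1-\sigma)}\qquad\text{for all }k.
\]
So Assumption~\ref{as:1} holds with $c_1=e^{\alpha/(1-\sigma)}/2$ and $c_2=1-\alpha$, while $F(x_k)$ stays bounded away from zero.

\begin{thebibliography}{99}

\bibitem{Armijo} L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. \emph{Pacific J. Math.} 16 (1966), 1--3.

\bibitem{BKM} E. G. Birgin, N. Kreji\'c and J. M. Mart\'inez. Globally convergent inexact quasi-Newton methods for solving nonlinear systems. \emph{Numer. Algorithms} 32 (2003), 249--260.

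\bibitem{BM} E. G. Birgin and J. M. Mart\'inez. Secant acceleration of sequential residual methods for solving large-scale nonlinear systems of equations. arXiv:2012.13251 (2020).

\bibitem{EW} S. C. Eisenstat and H. F. Walker. Globally convergent inexact Newton methods. \emph{SIAM J. Optim.} 4 (1994), 393--422.

\bibitem{FW} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3 (1956), 95--110.

\bibitem{GM} M. L. N. Gon\c calves and J. G. Melo. A Newton conditional gradient method for constrained nonlinear systems. arXiv:1608.06808 (2016).

\bibitem{GO17} M. L. N. Gon\c calves and F. R. Oliveira. An inexact Newton-like conditional gradient method for constrained nonlinear systems. arXiv:1705.07684 (2017).

\bibitem{GO} M. L. N. Gon\c calves and F. R. Oliveira. On the global convergent of an inexact quasi-Newton conditional gradient method for constrained nonlinear systems. arXiv:1806.01669 (2018).

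\bibitem{LF} D.-H. Li and M. Fukushima. A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. \emph{Optim. Methods Softw.} 13 (2000), 181--201.

\bibitem{MMP} L. Marini, B. Morini and M. Porcelli. Quasi-Newton methods for constrained nonlinear systems: complexity analysis and applications. \emph{Comput. Optim. Appl.} 71 (2018), 147--170.

\bibitem{MPT} B. Morini, M. Porcelli and Ph. L. Toint. Approximate norm descent methods for constrained nonlinear systems. \emph{Math. Comp.} 87 (2018), 1327--1351.

\bibitem{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, Academic Press, 1971, 233--257.

\end{thebibliography}

\end{document}
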